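\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\OO}{\mathrm{O}(3)}

\title{Geometric Algebra Transformers Are Universal\\ in the Thermodynamic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Materials, biomolecules, and fine meshes have many locally interacting parts, and one model is expected to handle them at every size. The standard universal models for this regime use tensors of growing order or features on tuples of points. The Geometric Algebra Transformer (GATr) uses neither: it keeps multivectors on single tokens and couples them by dot-product attention. We prove that it is nevertheless universal. For every continuous, local, rotation-equivariant function of point clouds with a minimum spacing, and for every accuracy, a single GATr attains that accuracy at every point of every cloud, whatever its size and diameter. This includes perfect crystals and chiral targets. The result also holds at linear cost, with one global average followed by windowed attention. The global step is necessary even though the targets are local. The proof shows that a cloud on which vector features are uninformative looks like a two-dimensional crystal from its centroid. The harmful crystals cannot exist on a sphere, and absolute positions let GATr magnify the resulting defect.
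\end{abstract}

\section{Introduction}

Across chemistry, materials science, and engineering, the quantity to be predicted at a point is often determined by its surroundings: the energy of an atom, the force on it, the handedness of the phase it belongs to. A model of such a quantity should be as accurate on a billion points as on ten. The relevant limit is the thermodynamic one, in which the number of points and the diameter grow while the spacing stays fixed.

The Geometric Algebra Transformer (GATr) of \citet{gatr} was designed for large systems, and it gave up a good deal in exchange. It has no edge features, and under rotations its hidden states split into scalars and vectors only. Its authors left its universality open. For large systems there is reason for doubt. At a symmetric site of a crystal every locally computed vector vanishes, and as the crystal grows its boundary recedes from view.

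We show that \emph{one GATr approximates any local equivariant function uniformly over systems of all sizes}. The proof rests on three ideas.
\begin{description}
\item[Absolute positions:] GATr can store the centroid of the whole cloud as a point and compute with it exactly, however far away it is. Every other token then has a preferred direction.
\item[Rigidity:] If some token finds a second direction, it has a frame and can read off its surroundings. Otherwise the cloud, projected along the preferred directions, is a highly symmetric pattern on a sphere or, in the limit, on a plane. Such patterns are determined by distances up to a mirroring.
\item[Curvature:] The mirroring matters only for certain planar lattices. Real clouds are finite and so project to a sphere, on which these lattices are frustrated. The defect tends to zero with the size of the cloud, but a fixed network can magnify it into the missing second direction.
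\end{description}

The argument joins two lines of research: size-independent approximation of interatomic potentials~\cite{shapeev,drautz,dusson}, and balanced point configurations~\cite{leech,ceks,pw}. The latter were brought into equivariant learning by \citet{dym26}, to whom the alternative between a frame and a balanced configuration is due. We compare results in Sec.~\ref{sec:related}.

\section{Background}
\label{sec:background}

\paragraph{Scenes}
A \emph{scene} is a finite nonempty set of tokens with positions $x_1,\dots,x_N\in\R^3$, where $|x_i-x_j|\ge1$ for $i\neq j$. Each token carries a fixed number of scalar and vector attributes of norm at most $1$, such as species, velocities, or normals. There is no bound on $N$ or on the diameter.

\paragraph{Local targets}
An \emph{environment} is a finite or infinite set of such tokens, one of which is at the origin. Token $i$ of a scene $X$ has the environment $X-x_i$. A sequence of environments converges to $\omega$ if each token of $\omega$ is a limit of tokens, attributes included, and all other tokens leave every ball. This is the vague topology. It makes the set $\Omega$ of environments compact and metrizable.

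A \emph{local target} is a continuous $\SO$-equivariant map $f:\Omega\to\R^p\times(\R^3)^q$. It is \emph{mirror-symmetric} if it is $\OO$-equivariant, all attributes and outputs being true scalars and vectors. Local targets include all continuous many-body potentials with a smooth cutoff and all continuous pair sums that decay like $|x|^{-k}$ with $k>3$. They also include the outputs of every continuous equivariant message-passing network with a smooth cutoff, of any tensor order.

\paragraph{Projective geometric algebra}
The algebra $\mathbb G_{3,0,1}$ has anticommuting generators with $e_0^2=0$ and $e_1^2=e_2^2=e_3^2=1$. Each multivector is $a+e_0b$ with $a,b$ in the algebra generated by $e_1,e_2,e_3$. We call $a$ its \emph{Euclidean part}. The invariant inner product $\langle\cdot,\cdot\rangle$ is the dot product of Euclidean parts. A position $x$ is represented by $P(x)=e_{123}-e_0xe_{123}$. The join $\vee$ is the dual of the wedge product, and its unit is $I=e_{0123}$.

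\paragraph{The architecture}
We use the layers of Ref.~\cite{gatr}. Linear layers mix channels through grade projections and multiplication by $e_0$, and add a scalar bias. Each block adds to the residual stream first an attention layer and then an MLP. Both are applied to the normalized stream
\[
\mathrm{LayerNorm}(h)=h\Big/\sqrt{\tfrac1C\textstyle\sum_{l=1}^C\langle h_l,h_l\rangle+\epsilon},
\]
where $C$ is the number of channels. The original definition has $\epsilon=0$, while Ref.~\cite{choosing} uses $\epsilon>0$.

We take the MLP to be a linear layer, channelwise geometric products and joins, a linear layer, the gate $h\mapsto\mathrm{GELU}(\langle h\rangle_0)h$, and a linear layer. Here $\mathrm{GELU}(s)=s\Phi(s)$, with $\Phi$ the normal distribution function.

Attention is the distance-aware dot-product attention of Ref.~\cite[App.~B]{gatr}. We need one property of it. If the nonzero query and key channels are points $P(q_i^l)$ and $P(k_j^l)$, the logit is a constant plus a learnable positive multiple of $-\sum_l|q_i^l-k_j^l|^2$.

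A token is embedded as $P(x_i)$, the constant $I=e_0P(x_i)$, and a channel $e_0a$ for each attribute $a$. Outputs are encoded like attributes. GATr scales its join by the pseudoscalar part of the mean input, and the channel $I$ makes this factor a nonzero constant. The resulting map on scenes is exactly equivariant to rotations, translations, and permutations.

\section{Universality in the thermodynamic limit}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every local target $f$ and every $\eta>0$ there is a GATr $T$, with $\epsilon=0$, such that
\begin{equation}\label{eq:main}
|T(X)_i-f(X-x_i)|\le\eta\qquad\text{for every scene $X$ and every token $i$ of $X$.}
\end{equation}
\end{theorem}

The depth, width, and weights of $T$ depend only on $f$ and $\eta$. No scene is excluded for being symmetric. The network has no neighbour list: every token attends to every other.

In particular, GATr can reproduce any model such as NequIP~\cite{nequip} or MACE~\cite{mace} to any accuracy per atom, at all system sizes at once.

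\subsection{Primitives}

We reason about GATr through a small language. Let $c$ be the centroid of the scene and $d_i=c-x_i$. A \emph{program} assigns a scalar or a vector to every token of every scene. It is built from the constant $1$, the attributes, and $d$ by finitely many of the following operations.
\begin{description}
\item[(P1)] Rational linear combinations, and the products $ss'$, $sv$, $v\cdot w$, $v\times w$.
\item[(P2)] Squashing: $v\mapsto v/\sqrt{1+|v|^2}$.
\item[(P3)] Attention: for a finite, possibly empty, list of vector programs $q^l,k^l$,
\[
h\mapsto\frac{\sum_je^{L_{ij}}h_j}{\sum_je^{L_{ij}}},\qquad L_{ij}=-\sum_l|q_i^l-k_j^l|^2 .
\]
The sums over $j$ are restricted to $|x_j-x_i|\le R$, where the \emph{window} $R$ is a positive rational or $\infty$.
\item[(P4)] Magnification: $s\mapsto M(s)=1/(s^2\Phi(-s))$, for a scalar program with $s\ge1$. Note that $M(s)\ge e^{s^2/2}/s$.
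\end{description}
We consider three families. \emph{Dense} programs use (P1)--(P4) with $R=\infty$. \emph{Plain} programs use (P1)--(P3) with $R=\infty$. \emph{Windowed} programs use (P1)--(P3) with finite windows. A \emph{windowed GATr} is a GATr whose first attention layer is a uniform average over all tokens and whose other attention layers are masked to finite windows.

\begin{prop}\label{prop:compile}
Every dense program is computed exactly, on all scenes, by a GATr with $\epsilon=0$. For any $\epsilon\ge0$, every plain program is computed exactly by a GATr, and every windowed program by a windowed GATr.
\end{prop}

The construction, given in Appendix~\ref{app:arch}, exploits the degenerate metric. Data stored in components that contain $e_0$ is invisible to LayerNorm, and the join multiplies such data exactly.

\begin{prop}\label{prop:dense}
Every local target is a uniform limit of dense programs, and also of windowed programs. Every mirror-symmetric local target is a uniform limit of plain programs.
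\end{prop}

This is the core of the paper and is proved in Appendix~\ref{app:theory}. The two propositions give Theorem~\ref{thm:main}.

\subsection{Extensions}

They also give the following variants.

\begin{theorem}\label{thm:ext}
Let $\epsilon\ge0$ and $\eta>0$.
\begin{enumerate}
\item[(a)] For every local target, Eq.~\eqref{eq:main} holds for some windowed GATr.
\item[(b)] For every mirror-symmetric local target, Eq.~\eqref{eq:main} holds for some GATr without windows.
\end{enumerate}
\end{theorem}

A window holds at most $(2R+1)^3$ tokens. The networks in (a) therefore need $O(N)$ operations once neighbour lists are given. Neither (a) nor (b) uses the exponential magnification (P4).

\section{A local target that needs global attention}

One might expect that local targets could be approximated by local layers alone. With GATr's feature types they cannot. Call a network a \emph{local vector network} if it consists of finitely many layers
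\[
h_i\leftarrow\phi\Big(h_i,\sum_{j:\,|x_j-x_i|\le R}\psi(h_i,h_j,x_j-x_i)\Big),\qquad R<\infty,
\]
where $\phi,\psi$ are arbitrary $\SO$-equivariant maps between tuples of scalars and vectors. This class contains PaiNN~\cite{painn}. It also contains GATr with \emph{all} attention layers masked, since a multivector expressed relative to its token consists of four scalars and four vectors.

Let $\chi$ be continuous, equal to $1$ on $[0,\sqrt2]$ and to $0$ on $[2,\infty)$. Consider the mirror-symmetric target
\[
f(\omega)=\det\sum_{y\in\omega}\chi(|y|)\,yy^{\mathsf T}.
\]

\begin{prop}\label{prop:lower}
Every local vector network has error at least $16$ for this target at some token of some scene.
\end{prop}

The short proof in Appendix~\ref{app:lower} combines a known pair of crystals~\cite{wz} with known failure mechanisms~\cite{pc22,joshi,cen}. Together with Theorem~\ref{thm:ext}(a), it shows that a single global average turns a non-universal architecture into a universal one.

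\section{Related work}
\label{sec:related}

\paragraph{Expressivity of equivariant networks}
\citet{choosing} study which multilinear maps the layers of GATr can express. For a fixed number of points, universality is known for tensor field networks of unbounded order~\cite{dm21}. Vector features are known to separate generic connected geometric graphs~\cite{sd25}.

The closest work is that of \citet{dym26}. They prove that all-to-all message passing with vector features separates point clouds of any fixed size, and hence approximates invariant functions on compact sets of them. They observe that a frame fails to exist only for colour-balanced configurations on a sphere, which they treat through Leech's classification and a computer check. Our proof adopts this dichotomy. Their separating network has a number of heads proportional to the dimension of the domain, and uses general pairwise messages. Our theorem concerns one dot-product network for all sizes and diameters, with scalar and vector outputs at every token. The planar patterns and the chirality obstruction arise only in this regime.

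\paragraph{Size-independent approximation}
Moment tensor potentials and the atomic cluster expansion approximate local targets at all sizes, with a tensor order that grows with the accuracy~\cite{shapeev,drautz,dusson}. Another route averages over frames attached to pairs of neighbours~\cite{pc23}. \citet{furuya} prove universality of ordinary Transformers uniformly in the number of tokens, for maps on a compact domain that are continuous in the empirical measure. Local targets are not of this kind, since a vanishing fraction of the tokens determines their value.

\paragraph{Balanced configurations}
\citet{leech} classified balanced sets on the sphere. Following a conjecture of \citet{ceks}, \citet{pw} classified those in the plane that attain their minimal distance. Lemma~\ref{lem:class} is a special case of these classifications, and its proof follows their method. That curvature frustrates crystalline order is a familiar principle in physics~\cite{bowick}. We use it as a source of equivariant frames.

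\section{Discussion}

We have shown that the choices that make GATr scalable cost nothing in the class of local functions it can approximate, even when the system size is unbounded. Absolute positions play a definite role: they supply a direction, and a curvature, that no finite neighbourhood contains.

The results have limits. They rely on compactness and give no bound on network size in terms of $\eta$. They assume real arithmetic and say nothing about training. Unscreened Coulomb and gravitational forces are not local targets. For chiral targets, Theorem~\ref{thm:main} uses activations that are exponentially small in the diameter. Theorem~\ref{thm:ext}(a) avoids these by using hard windows. We do not know whether chiral targets can be approximated with $\epsilon>0$ and no windows.

\appendix

\section{Theoretical results}
\label{app:theory}

We prove Proposition~\ref{prop:dense}. We first compactify the set of scenes and determine what programs can see there. We then classify the patterns that admit no frame, exclude the exceptional ones, and conclude with the Stone--Weierstrass theorem.

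\subsection{Limits of scenes}

Fix one of the three families. Let $\cB$ be the countable set of its programs that are bounded uniformly over all scenes and tokens. It contains the attributes and
\[
u=d/\sqrt{1+|d|^2}.
\]
Decorate each token with the values of all programs in $\cB$. Decorations range over a countable product of compact balls, so decorated environments form a compact metrizable space, just as $\Omega$ does. Let $Y$ be the closure of the set of decorated environments that come from scenes.

An element $g\in\OO$ acts on a decorated environment through its positions and vector decorations. The set $Y$ is invariant under rotations. It is also invariant under moving the origin of $\omega$ to a token $y\in\omega$, and we write $\omega_y$ for the result.

Reading the decoration at the origin extends each program in $\cB$ to a continuous function on $Y$. Let $\cS$ and $\cV$ be the uniform closures of the scalar and vector ones. They are real vector spaces, closed under the products in (P1). We must show that the components of a local target, viewed as functions on $Y$, lie in $\cS$ and $\cV$.

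\begin{lemma}\label{lem:sums}
For $t\ge3$, $s\in\cS$, and $v,w\in\cV$, define the \emph{kernel}
\[
k(\omega,y)=\exp\big(-t|y|^2+v(\omega)\cdot y+w(\omega_y)\cdot y\big)\,s(\omega_y).
\]
Then $\sum_{y\in\omega}k(\omega,y)$ is in $\cS$. The sums $\sum_yk(\omega,y)\,y$ and $\sum_yk(\omega,y)\,w'(\omega_y)$, for $w'\in\cV$, are in $\cV$.
\end{lemma}

\begin{proof}
Let $E_t$ denote the softmax average over $y\in\omega$ with logits
\[
L_t=-(t-2)|y|^2-|y-v(\omega)/2|^2-|y-w(\omega_y)/2|^2,
\]
and let $Z_t=\sum_ye^{L_t}$. The term $y=0$ bounds $Z_t$ from below, and the spacing gives uniform Gaussian tails. So the averages of
\[
s(\omega_y),\qquad w'(\omega_y),\qquad s(\omega_y)\,y,\qquad |y|^2
\]
are continuous on $Y$, and depend continuously on $(t,s,v,w,w')$ in the uniform norm.

We claim that these averages lie in $\cS$ or $\cV$. By continuity we may assume that $s,v,w,w'\in\cB$ and that $t-2$ is the square of a rational. In a scene $y=d_i-d_j$, so $L_t$ has the form required in (P3). The expansions
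\[
s_jy=s_jd_i-s_jd_j,\qquad |y|^2=|d_i|^2-2d_i\cdot d_j+|d_j|^2
\]
show that all four averages are programs, and they are bounded. In the windowed family, the truncated averages are bounded programs that converge uniformly to the full ones as $R\to\infty$. This proves the claim.

Next, $\partial_t\log Z_t=-E_t|y|^2$. This is $O(e^{-t})$ uniformly on $Y$, because $|y|\ge1$ for $y\ne0$. Only $y=0$ survives as $t\to\infty$, so
\[
\log Z_t=-\tfrac14|v|^2-\tfrac14|w|^2+\int_t^\infty E_{t'}|y|^2\,dt'\ \in\ \cS .
\]
As a closed unital algebra, $\cS$ is closed under $\exp$. Replace $s$ by $se^{|w|^2/4}$ and multiply the averages of $s$, $sy$, and $sw'$ by $Z_te^{|v|^2/4}$. This gives the three sums.
\end{proof}

The \emph{colour} of $\omega\in Y$ is the family $(s(\omega))_{s\in\cS}$, and we write $\omega\sim\omega'$ for equality of colours. The colour of a token $y\in\omega$ is that of $\omega_y$. Its \emph{edge colour} consists of its colour, $|y|$, and all the numbers $v(\omega)\cdot y$ and $v(\omega_y)\cdot y$ for $v\in\cV$. The tokens of $\omega$ with one edge colour form a finite set, which we call an \emph{edge class}.

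The subspace $V(\omega)=\{v(\omega):v\in\cV\}$ is closed under cross products, so its dimension is $0$, $1$, or $3$. The colour determines this dimension through Gram matrices. We call $\omega$ \emph{frameless} if $\dim V(\omega_y)\le1$ for all $y\in\omega$.

\begin{lemma}\label{lem:isolate}
\begin{enumerate}
\item[(a)] If $\omega\sim\omega'$, each edge colour occurs equally often in $\omega$ and $\omega'$. For $v,w\in\cV$, the sums of $v(\omega)\cdot w(\omega_y)$ and of $v(\omega')\cdot w(\omega'_y)$ over corresponding edge classes agree.
\item[(b)] The sums of $y$ and of $w(\omega_y)$ over an edge class of $\omega$ lie in $V(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the discrete space of edge colours that occur in $\omega$ or $\omega'$, taking $\omega'=\omega$ for (b). The kernels span an algebra of functions on it that vanish at infinity, separate points, and have no common zero. Fix an edge colour $\kappa$. By the Stone--Weierstrass theorem, some combinations $k_n$ of kernels converge uniformly to $e^{3|y|^2}1_\kappa$.

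The functions $e^{-3|y|^2}k_n$ are again combinations of kernels. They converge to $1_\kappa$ in $\ell^1$ over the tokens, even with the weight $1+|y|$. Apply Lemma~\ref{lem:sums} and pass to the limit, using that elements of $\cS$ agree at $\omega$ and $\omega'$ and that $V(\omega)$ is closed.
\end{proof}

\subsection{Patterns}

Let $\Sigma$ be the plane or the unit sphere. Consider a family $(K_\alpha)$ of nonempty uniformly discrete subsets of $\Sigma$, called \emph{classes}. A \emph{shell} about $x$ is the set of points of one class at one distance $r$ from $x$. The family is a \emph{pattern} if for all $x\in K_\alpha$:
\begin{description}
\item[(E)] the size $n_{\alpha\beta}(r)$ of the shell of $K_\beta$ at distance $r$ does not depend on the choice of $x$;
\item[(B)] every shell is \emph{balanced}: the unit tangent vectors from $x$ to its points sum to zero. There is no condition for $r=0$, or for $r=\pi$ on the sphere.
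\end{description}
By (E) with $r=0$, two classes are equal or disjoint, and the numbers $n_{\alpha\beta}$ tell which. In this subsection we discard repetitions. We often use that three balanced directions are $120^\circ$ apart, and that two or four balanced directions form opposite pairs.

\begin{lemma}\label{lem:class}
Each class $K=K_\alpha$ of a pattern is determined up to congruence by $n_{\alpha\alpha}$, and is one of the following:
\begin{enumerate}
\item[(i)] a point, two antipodal points, or the vertices of a regular octahedron;
\item[(ii)] at least three points equally spaced along a complete geodesic;
\item[(iii)] the vertices of a regular tetrahedron, cube, dodecahedron, icosahedron, or honeycomb tiling;
\item[(iv)] the vertices of a cuboctahedron, icosidodecahedron, or kagome tiling;
\item[(v)] a translate of a planar lattice of rank two.
\end{enumerate}
\end{lemma}

\begin{proof}
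Suppose $K$ is not a point or an antipodal pair. All its points have the same nearest-neighbour distance $\delta$ and the same number $m\ge2$ of nearest neighbours. Join nearest neighbours by arcs. These arcs do not cross. They meet at angles of at least $\theta$, the angle of an equilateral triangle of side $\delta$. Since $\theta\ge60^\circ$, strictly so on the sphere, $m\le6$. Let $K_0$ be a component of this graph. For $m\ge3$, balance makes all angles less than $180^\circ$, so its faces are convex.

\emph{$m=6$.} Here $K_0$ is the hexagonal lattice.

\emph{$m=5$.} If two consecutive arcs made an angle of at least $90^\circ$, the components of the five directions along its bisector would sum to at most $2\cos45^\circ+2\cos105^\circ+\cos165^\circ<0$. So all angles are acute, all faces are triangles, and $K_0$ is the icosahedron.

\emph{$m=4$.} The graph is a union of complete geodesics, two through each vertex. On the sphere it has a triangular face by Euler's formula. In the plane it has one if its lines have three directions, and otherwise $K_0$ is a rhombic lattice. At a vertex of a triangular face the angles are $\theta,\pi-\theta,\theta,\pi-\theta$, and each angle $\theta$ spans a triangle. So all four neighbours also lie on triangles, and by connectedness every vertex is of this type. Triangles then alternate with regular polygons of angle $\pi-\theta$. This gives the octahedron or (iv).

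\emph{$m=3$.} All angles are $120^\circ$, so the faces are congruent regular polygons. This gives the remaining members of (iii).

In these four cases every point of $\Sigma$ is within $\delta$ of $K_0$, so $K=K_0$.

\emph{$m=2$.} Each component is of type (ii). Great circles cross, so on the sphere there is only one. In the plane, suppose there are several parallel rows. The distance $\delta'>\delta$ from $x\in K$ to the nearest point outside its row can be read from $n_{\alpha\alpha}$, so it does not depend on $x$. Rows are therefore at least $\sqrt{\delta'^2-\delta^2/4}>\delta'/2$ apart. Apart from the row of $x$, only the adjacent rows have points at distance $\delta'$ from $x$, at most two each. These points are balanced. There cannot be three, since two of them would be at distance both $\delta$ and $\sqrt3\delta'$. They thus form opposite pairs, and the half-turn about $x$ exchanges the two adjacent rows. As this holds for all $x$, the class is a lattice translate.

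It remains to recover $K$ from $n_{\alpha\alpha}$. On the sphere, $|K|$ and $m$ suffice. In the plane, $\delta$, $m$, and the density determine the type: the kagome tiling has area more than $\delta^2$ per vertex, and a rhombic lattice at most $\delta^2$. A lattice is determined by its density and its two successive minima, all of which can be read from $n_{\alpha\alpha}$.
\end{proof}

Call a pattern \emph{exceptional} if it is planar and either one class is a translate of a non-hexagonal lattice of rank two, or two classes are $x+\Lambda$ and $x+a/2+\Lambda$ for a hexagonal lattice $\Lambda$ with shortest vector $a$.

\begin{prop}\label{prop:rigid}
Let $(K_\alpha)$ and $(K'_\alpha)$ be patterns on $\Sigma$ with the same numbers $n_{\alpha\beta}$. Let $x\in K_\alpha$ and $x'\in K'_\alpha$.
\begin{enumerate}
\item[(a)] Some isometry maps $x$ to $x'$ and each $K_\beta$ onto $K'_\beta$.
\item[(b)] Some nontrivial rotation about $x$ preserves each $K_\beta$.
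\item[(c)] Unless the pattern is exceptional, some reflection fixes $x$ and preserves each $K_\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:class}, corresponding classes are congruent. The numbers $n_{\alpha\beta}$ decide which of the following cases applies.

\emph{Case 1: some class $K$ has type (ii), (iii), or (iv).} Every other point of the pattern has a balanced nearest shell in $K$. In a regular face the nearest vertices are one vertex, two adjacent ones, or all of them. So the other points lie in two sets $O_1,O_2$:
\begin{itemize}
\item for (ii), the midpoints of the arcs and, on the sphere, the two poles;
\item for (iii), the edge midpoints and the face centres;
\item for (iv), the centres of the two kinds of faces.
\end{itemize}
Edge midpoints are excluded in (iv) because their second shell is a single point, the unique common neighbour of the two endpoints.

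The points of $O_i$ have one distance $r_i$ from $K$, and $r_1\ne r_2$. By (E), each other class lies in one $O_i$. The points of $O_i$ at distance $r_i$ from a point of $K$ form a regular $p$-gon with $p\in\{2,3,5\}$, which has no nonempty proper balanced subset. By (E) and (B), the class contains all these $p$-gons and so equals $O_i$.

Any congruence from $K$ to the corresponding class therefore matches the two patterns. The symmetry group of $K$ is transitive on each of $K,O_1,O_2$, and its point stabilizers there contain a nontrivial rotation and a reflection. This proves (a)--(c).

\emph{Case 2: not Case 1, and some class has type (i).} If a class is a single point, the only other possible point is its antipode. If a class is an antipodal pair, all other points lie on its equator, so the classes are at most three mutually perpendicular pairs. Otherwise all classes are octahedra. A second octahedron would lie among the edge midpoints of the first or among its face centres, and neither set contains three perpendicular axes. So there is only one. Claims (a)--(c) are immediate in each situation.

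\emph{The remaining patterns.} Now all classes are lattice translates. A point has at most four nearest points in $K=x_0+\Lambda$, since two that agree modulo $2\Lambda$ would have a closer midpoint. So a point of the pattern outside $K$ is of one of two kinds. With two or four nearest points, it is a \emph{centre} of $K$: the half-turn about it preserves $K$. With three, $\Lambda$ is hexagonal and the point is a \emph{hole}, the middle of an elementary triangle.

\emph{Case 3: some class $H$ contains a hole of $K$.} The holes form two cosets $K+h$ and $K+2h$, with $3h\in\Lambda$. By (E), $H$ consists of holes. It cannot contain points $y_1,y_2$ from different cosets, since $2y_1-y_2$ would lie in $H\cap K$. The argument of Case 1 with $p=3$ shows that $H$ is a whole coset, say $K+h$.

A centre of $K$ outside $K$ is neither a centre nor a hole of $H$. So the only possible further class is $K+2h$. All three cosets are preserved by $\Lambda$, and by a threefold rotation and a reflection at each of their points. A half-turn about a point of $K$ exchanges the two cosets of holes. This proves (a)--(c).

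\emph{Case 4: the half-turn about each point preserves each class.} This gives (b). The differences of points of the pattern generate a lattice $L$, because they lie in $\frac12\Lambda$. Products of half-turns show that $2L$ preserves each class. The classes are thus disjoint affine subspaces of $L/2L\cong\F_2^2$. Disjoint lines in $\F_2^2$ are parallel, so the lattice of a class of least density preserves all classes.

Take that class to be $K=\Lambda$. Choose generators $a,b,c$ of $\Lambda$ with $a+b+c=0$ and pairwise nonpositive inner products. They are shortest vectors in the three nonzero cosets of $2\Lambda$. Every other class is a union of one or two of the cosets $v/2+\Lambda$, $v\in\{a,b,c\}$. Its distance from $K$ determines their common length $|v|$, and its density determines their number. If two of $a,b,c$ have equal length, a reflection of $\Lambda$ exchanges them and fixes the third. Hence the two patterns are congruent, and the symmetries of each are transitive on every class. This is (a).

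If the pattern is not exceptional, $\Lambda$ is hexagonal and there is no other class, since a union of two cosets would be a rectangular lattice. Then (c) holds as well.
\end{proof}

\subsection{Frameless environments}

Let $\omega\in Y$ be frameless with $u=u(\omega)\neq0$. We define a projection $\pi$ to a surface $\Sigma$ and a height function.
\begin{itemize}
\item If $|u|<1$, the centroids of the approximating scenes converge to $c=u/\sqrt{1-|u|^2}$, and $u(\omega_y)=(c-y)/\sqrt{1+|c-y|^2}$. Let $\Sigma$ be the sphere, $\pi(y)=(y-c)/|y-c|$, and the height $|y-c|$. A token at $c$, if there is one, is set aside.
\item If $|u|=1$, the centroids escape to infinity, and $u(\omega_y)=u$ for all $y$. Let $\Sigma=u^\perp$, let $\pi$ be the orthogonal projection, and let the height be $u\cdot y$.
\end{itemize}
Group the tokens by the pair $\alpha=(\text{colour},\text{height})$, and let $K_\alpha$ be the projection of group $\alpha$.

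\begin{lemma}\label{lem:pattern}
The family $(K_\alpha)$ is a pattern. If $\omega'\sim\omega$ and $u(\omega')=u(\omega)$, then $\omega'$ is frameless, and its pattern has the same indices and numbers.
\end{lemma}

\begin{proof}
For fixed heights, the distance between two tokens is a strictly increasing function of the distance between their projections. So $\pi$ is injective on each group and $K_\alpha$ is uniformly discrete. Given the height of $x$, the edge colour of $y$ as seen from $x$ determines the group of $y$ and the distance from $\pi(x)$ to $\pi(y)$. Shells are thus unions of edge classes of $\omega_x$.

Lemma~\ref{lem:isolate}(a) at the origin shows that the same groups occur in $\omega$ and $\omega'$, and that $\omega'$ is frameless. Applied to any two tokens with the same index, it gives (E) and the equality of the numbers. By Lemma~\ref{lem:isolate}(b), the sum of $y-x$ over a shell lies in $V(\omega_x)=\R u(\omega_x)$. This is (B).
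\end{proof}

\subsection{Curvature}

We now show that exceptional patterns do not occur for the dense and windowed families. Fix one of these families and a frameless $\omega\in Y$ with $|u(\omega)|=1$. Choose environments of scenes that converge to $\omega$. Each token $y\in\omega$ is the limit of a sequence of tokens in these scenes. Quantities such as $d_y$ will denote the corresponding sequences. The sequence $\rho=|d_0|$ tends to infinity.

To keep track of small errors, fix a nonprincipal ultrafilter on the index set and read inequalities along it. A sequence $a$ is \emph{moderate} if $|a|\le\rho^k$ for some $k$, and \emph{negligible} if $|a|\le\rho^{-k}$ for all $k$. A moderate sequence that is not negligible has a moderate inverse. So the moderate sequences modulo the negligible ones form an ordered field $\F$. Convergent sequences that are equal in $\F$ have equal limits.

Let $p_y=-d_y/|d_y|$ be the direction of $y$ from the centroid, a unit vector in $\F^3$. Expanding in $1/\rho$ gives
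\begin{equation}\label{eq:flat}
p_x\to-u,\qquad\rho\,(p_y-p_x)\to\pi(y)-\pi(x).
\end{equation}
The next lemma says that balance holds on the curved sphere over $\F$, and not only in its flat limit.

\begin{lemma}\label{lem:exact}
Let $x$ be a token of $\omega$, and $S$ the set of tokens of one group at one distance from $x$. For every $\lambda\in\F$,
\[
\sum_{y\in S:\ p_x\cdot p_y=\lambda}p_x\times p_y=0\qquad\text{in }\F^3.
\]
\end{lemma}

\begin{proof}
Choose a rational $R$ larger than the radius of $S$ such that no token is at distance exactly $R$ from $x$. Let $W$ be the finite set of tokens within distance $R$ of $x$. They all lie strictly within some $R_0<R$. Eventually, the window of radius $R$ in the scenes holds exactly the approximants of $W$. Put $z_y=\exp(-|d_x-d_y|^2)$.

Let $s$ be any monomial in $|d|^2$ and bounded scalar programs. We claim that for all integers $m\ge1$,
\begin{equation}\label{eq:moments}
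\sum_{y\in W}z_y^m\,s_y\;d_x\times d_y=0\qquad\text{in }\F^3.
\end{equation}
The basic observation is this. If a vector program $G$ is orthogonal to $d$, its squashed version is bounded and orthogonal to $u$. It therefore vanishes at $\omega_x$, because $V(\omega_x)=\R u$. Hence $G_x\to0$.

\emph{Windowed family.} Let $A$ be the attention average of $sd$, with window $R$ and logits $-m|d_i-d_j|^2$. Taking $G=|d|^{2k}\,d\times A$ for all $k$ shows that $(d\times A)_x$ is negligible. The softmax denominator is bounded, so Eq.~\eqref{eq:moments} follows.

\emph{Dense family.} The program $\gamma=1+\frac1N\sum_j|d_j|^4$ is constant over the tokens of a scene. If $D=\max_j|d_j|\ge1$, then $N\le(2D+1)^3\le27D^3$, so $\gamma\ge D/27\ge\rho/27$. Put $\tau=\gamma^2$. For an integer $l\ge0$, let $A$ be the attention average of $sd$ with logits $-(\tau+l)|d_i-d_j|^2$. These arise from one query--key pair $\gamma d$ and $l$ pairs $d$.

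Taking $G=M(\tau)\,d\times A$ shows that $|(d\times A)_x|\le\tau e^{-\tau^2/2}$ eventually. The softmax denominator is bounded. The factor $s_y\,d_x\times d_y$ grows polynomially in $\rho$ and in the distance from $x$, so the tokens outside the window contribute at most $\tau^{O(1)}e^{-\tau R^2}$. Hence
\[
\Big|\sum_{y\in W}z_y^{\tau+l}\,s_y\;d_x\times d_y\Big|\le\tau^{O(1)}e^{-\tau R^2},\qquad 0\le l<|W|.
\]
In each scene, interpolate $z\mapsto z^{m-\tau}$ at the distinct nodes among the $z_y\in[e^{-R_0^2},1]$, by a polynomial of degree less than $|W|$. Divided differences are bounded by derivatives, however close the nodes are. So the coefficients of this polynomial are at most $\tau^{O(1)}e^{\tau R_0^2}$. Combining the estimates with these coefficients bounds the sum in Eq.~\eqref{eq:moments} by $\tau^{O(1)}e^{-\tau(R^2-R_0^2)}$, which is negligible. This proves the claim.

Choose bounded scalar programs $s^1,\dots,s^k$ that separate the colours occurring in $W$. Partition $W$ according to the value of
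\[
(z_y,\ |d_y|^2,\ s^1_y,\dots,s^k_y)\in\F^{k+2}.
\]
Since $z_y\ne0$ in $\F$, Eq.~\eqref{eq:moments} and polynomial interpolation over $\F$ show that $d_x\times d_y$ sums to zero on each part.

On a part, $|d_y|$ and $|d_x-d_y|^2$ are constant in $\F$, the latter because the logarithm is Lipschitz on $[e^{-R^2},1]$. So $p_x\cdot p_y$ is constant there, and $p_x\times p_y$ sums to zero. Passing to limits, the tokens in a part also share their colour, height, and distance from $x$. Thus $S$ is a union of parts, and the lemma follows.
\end{proof}

\begin{prop}\label{prop:curv}
For the dense and windowed families, the pattern of a frameless $\omega\in Y$ is never exceptional.
\end{prop}

\begin{proof}
Suppose it is. The pattern is then planar, so $|u(\omega)|=1$. Choose a group of tokens for each of the one or two classes in the definition of an exceptional pattern, and label these tokens by their projections. Say that $x$ \emph{reflects} $v$ if the half-turn of $\F^3$ about $p_x$ exchanges $p_{x+v}$ and $p_{x-v}$.

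We first note a criterion. Suppose that a set of two or four points of a shell, symmetric about $x$, satisfies the conclusion of Lemma~\ref{lem:exact}. The vectors $\xi_y=\rho\,p_x\times p_y$ lie in a plane, and by Eq.~\eqref{eq:flat} they are distinct and nonzero. They split into subsets of equal length and zero sum. No subset has size one, so each has size two or four.

Four such vectors form two opposite pairs over any ordered field. Indeed, if $w=\xi_1+\xi_2\ne0$, then $\xi_1,\xi_2,-\xi_3,-\xi_4$ lie on the line $2\xi\cdot w=|w|^2$, which meets their circle in at most two points. By Eq.~\eqref{eq:flat}, opposite vectors belong to opposite points $x\pm v$. So $x$ reflects each $v$ for which $x+v$ is in the set.

Next we find a lattice $\mathbb Za+\mathbb Zb$ of tokens, after a shift of labels, and an $m\in\{1,2\}$ such that
\begin{equation}\label{eq:reflect}
\text{every point of the lattice reflects $a$, $b$, and $ma+b$.}
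\end{equation}

For a non-hexagonal class, take a basis with $|a|\le|b|$ and $-|a|^2/2\le a\cdot b\le0$. The shell of radius $|a|$ has at most four points, so every point reflects $a$. By induction along rows, every point reflects all multiples of $a$. We may therefore remove these multiples from any shell without losing the conclusion of Lemma~\ref{lem:exact}. The rows $\pm2b+\mathbb Za$ are at distance at least $\sqrt3|b|>|a+b|\ge|b|$ from the origin. So what remains of the shells of radii $|b|$ and $|a+b|$ lies in the rows $\pm b+\mathbb Za$, with at most four points in each shell. This gives \eqref{eq:reflect} with $m=1$.

For two hexagonal classes, their union is a rectangular lattice with $a\perp b$ and $|b|=\sqrt3|a|$. The class of $ia+jb$ is given by the parity of $i+j$. About any point, the first three shells of the other class are $\{\pm a\}$, $\{\pm b\}$, and $\{\pm2a\pm b\}$. This gives \eqref{eq:reflect} with $m=2$.

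Since every point reflects $a$, the vectors $p_y$ along any row $y_0+\mathbb Za$ lie in a two-dimensional subspace. Put $h(y)=\det(p_0,p_a,p_y)$. It vanishes on $\mathbb Za$. For $x\in\mathbb Za$, reflecting first at $x$ and then at $x+ma$ gives
\[
h(x+b)=-h(x-b)=h(x+2ma+b).
\]
So the linear form $\det(p_0,p_a,\cdot)$ takes one value at the three distinct unit vectors $p_b$, $p_{b+2ma}$, $p_{b+4ma}$ of a two-dimensional subspace. A line meets a circle in at most two points, so the form vanishes on that subspace. Thus $h(b)=0$ in $\F$. But Eq.~\eqref{eq:flat} gives $\rho^2h(b)\to\det(-u,a,b)\ne0$, a contradiction.
\end{proof}

\subsection{Universality}

We return to an arbitrary one of the three families. Let $G_\omega\subset\SO$ be the stabilizer of $\omega\in Y$.

\begin{prop}\label{prop:sep}
\begin{enumerate}
\item[(a)] If $\omega\sim\omega'$, then $\omega'=g\omega$ for some $g\in\OO$. For the dense and windowed families, $g$ can be chosen in $\SO$.
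\item[(b)] Every vector fixed by $G_\omega$ lies in $V(\omega)$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Case 1: $\omega$ is not frameless.} Suppose first that $V(\omega)=\R^3$, with a basis $v_1(\omega),v_2(\omega),v_3(\omega)$. Its Gram matrix and determinant are part of the colour. So $v_k(\omega')=gv_k(\omega)$ for a rotation $g$. The numbers $v_k(\omega)\cdot y$ determine $y$, so all edge classes are singletons. Lemma~\ref{lem:isolate}(a) shows that $y\mapsto gy$ matches the tokens of $\omega$ and $\omega'$ together with their scalar and vector decorations.

In general, choose $y$ with $V(\omega_y)=\R^3$, and any $y'\in\omega'$ with the same edge colour. Then $\omega'_{y'}=g\omega_y$ for a rotation $g$. For all $w\in\cV$ we have $w(\omega_y)\cdot y=gw(\omega_y)\cdot y'$. So $y'=gy$, and $\omega'=g\omega$.

Taking $\omega'=\omega$ shows that the edge class of $y$ is its $G_\omega$-orbit. If $e$ is fixed by $G_\omega$, choose $w$ with $w(\omega_y)=e$. Then $w$ equals $e$ on the whole edge class, and Lemma~\ref{lem:isolate}(b) gives $e\in V(\omega)$.

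\emph{Case 2: $\omega$ is frameless and $u=u(\omega)\ne0$.} Rotate $\omega'$ so that $u(\omega')=u$. Lemma~\ref{lem:pattern} and Proposition~\ref{prop:rigid}(a) give an isometry of $\Sigma$ that fixes $\pi(0)$ and matches the two patterns.

Any such isometry lifts to a map $g\in\OO$ that fixes $u$ and preserves heights. This $g$ matches the groups of tokens, and hence their scalar decorations. It also matches vector decorations, since $v(\omega_y)$ is a multiple of $u(\omega_y)$ with a coefficient determined by the colour.

A token at $c$ is the only one at which $u$ vanishes, so it forms an edge class on its own. By Lemma~\ref{lem:isolate}, it occurs in both environments or in neither, with the same edge colour, and its vector decorations lie in $\R u$. They are determined by the numbers $w(\omega_c)\cdot c$, which belong to its edge colour. Thus $\omega'=g\omega$.

The same lifting applies with $\omega'=\omega$. For the dense and windowed families, Propositions~\ref{prop:curv} and~\ref{prop:rigid}(c) give a reflection that preserves $\omega$. Composing with it if necessary makes $g$ a rotation. Proposition~\ref{prop:rigid}(b) gives a nontrivial element of $G_\omega$ with axis $\R u=V(\omega)$, which proves (b).

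\emph{Case 3: $\omega$ is frameless and $u(\omega)=0$.} If $\omega$ has a single token, so does $\omega'$. Its vector decorations are collinear and are determined up to rotation by their inner products. Both claims follow.

Otherwise choose $y\ne0$ in $\omega$, and any $y'\in\omega'$ with the same edge colour. Case 2 gives $\omega'_{y'}=g\omega_y$. Here $g$ can be taken to be a rotation, because spherical patterns are not exceptional. It maps the centroid $-y$ to the centroid $-y'$, so $gy=y'$ and $\omega'=g\omega$. Again, the edge class of $y$ is its $G_\omega$-orbit.

Case 2 also gives a nontrivial element of $G_\omega$ with axis $\R y$. So if $G_\omega$ fixes a nonzero vector, that vector is a multiple of $y$, and the edge class is $\{y\}$. Then $y\in V(\omega)$ by Lemma~\ref{lem:isolate}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $f$ be a scalar or vector component of a local target, assumed mirror-symmetric if the family is the plain one. It is a continuous function on $Y$. By the Stone--Weierstrass theorem, the closed unital algebra $\cS$ contains every continuous function on $Y$ that depends only on the colour. If $f$ is scalar, Proposition~\ref{prop:sep}(a) therefore gives $f\in\cS$.

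Let $f$ be vector-valued and $\eta>0$. For $v\in\cV$, put $\varphi_v=\max(0,\eta-|f-v|)$. It lies in $\cS$, again by Proposition~\ref{prop:sep}(a). Since $f(\omega)$ is fixed by $G_\omega$, Proposition~\ref{prop:sep}(b) shows that the open sets $\{\varphi_v>0\}$ cover $Y$. For a finite subcover,
\[
\sum_k\varphi_{v_k}v_k\Big/\sum_k\varphi_{v_k}
\]
lies in $\cV$ and is within $\eta$ of $f$. Hence $f\in\cV$.
\end{proof}

\section{Architecture}
\label{app:arch}

We prove Proposition~\ref{prop:compile}. Several programs can be computed one after another in the same network. Unused sublayers have zero output weights, and unused channels hold zero.

\paragraph{Registers}
Between operations, one channel of token $i$ holds $P=P(x_i)$. All other channels are \emph{registers} $e_0a$, which store a Euclidean multivector $a$. LayerNorm then divides by the constant $n_0=\sqrt{1/C+\epsilon}$, and the next linear layer undoes this.

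An MLP can add to the stream any geometric product or join that has no scalar part. For this, a bias sets the scalar part to $1$ before the gate. The gate then multiplies by the constant $\mathrm{GELU}(1)$, and the last linear layer removes the scalar part and rescales. Taking the bias $1$ as one factor gives linear updates as well.

\paragraph{Arithmetic}
For homogeneous Euclidean $a,b$ we have, with signs that depend only on grades,
\[
(e_0a)P=e_0ae_{123},\qquad (e_0ae_{123})\vee(e_0be_{123})=\pm e_0(a\wedge b)e_{123}.
\]
So registers support Euclidean duals and wedge products, and hence all of (P1). We also use $(sI)\vee P=sP$ and $(se_0)\vee P=\pm s$ for scalars $s$, and that $P\vee(e_0v)$ has Euclidean part $\pm v$ for vectors $v$. The identities for the join follow from its decomposition into Euclidean joins in Ref.~\cite[App.~A.2]{gatr}.

\paragraph{The centroid}
The first attention layer has zero queries and writes the average $P(c)$ to a fresh channel. The LayerNorm divisor is still a constant. The MLP subtracts $P(x_i)$ from that channel. This leaves the register $-e_0d_ie_{123}$, whose dual stores $d_i$.

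\paragraph{Attention}
The point $P(c+q_i)=P-e_0(d_i+q_i)e_{123}$ is a linear combination of $P$ and a register. Use such points as queries and keys, and registers as values. With a suitable prefactor the logits are those of (P3), up to an additive constant. The output is again a register.

\paragraph{Squashing}
Prepare registers for $v$ and $(1+|v|^2)v$. One MLP writes $\sqrt C\,n_0\,P\vee(e_0v)$ to a scratch channel. The next LayerNorm then divides by $n=n_0\sqrt{1+|v|^2}$. The following MLP writes $n_0e_0v/n$ to a fresh register, which is (P2). It also forms
\[
\frac Pn\vee\frac{e_0(1+|v|^2)v}{n}=\frac{P\vee(e_0v)}{n_0^2},
\]
and subtracts a constant multiple of this to clear the scratch channel exactly.

\paragraph{Magnification}
Let $\epsilon=0$. A join turns the register $se_0$ into the scalar $-s$. The gate maps this to $\sigma=s^2\Phi(-s)>0$, and the last linear layer stores $\sigma e_0$. Prepare the registers $(\sigma-1)I$ and $\sigma(1-\sigma)I$.

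One MLP adds $((\sigma-1)I)\vee P$ to the point channel, which then holds $\sigma P$. The next LayerNorm divides by $n_0\sigma$. Up to the constant $n_0$, the following MLP therefore sees $P$, $I/\sigma$, and $(1-\sigma)I$. It writes $I/\sigma$ to a fresh register, which stores the dual of $M(s)$. It also adds $((1-\sigma)I)\vee P$ to the point channel, which restores $P$. This gives (P4) and completes the proof.\hfill$\square$

\section{The two crystals}
\label{app:lower}

We prove Proposition~\ref{prop:lower}. Let $L\subset\mathbb Z^3$ be the lattice of vectors with even coordinate sum, and let $a=(1,1,0)$, $b=(1,0,1)$, $c=(0,1,1)$. Set all attributes to zero and put
\[
A=\{0,a,b,a-b\}+2L,\qquad B=\{0,a,b,c\}+2L .
\]
These are the sites of one species in the alloy structures known as L$1_1$ and D4.

In either set, any two of the four cosets differ by a shortest vector of $L$, modulo $2L$. The symmetries of $L$ are transitive on shortest vectors. So all points of $A$ and $B$ see the same multiset of distances. Every point $x$ is also a centre of inversion of its set, since $2x-y\equiv y$ modulo $2L$.

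By induction over layers, all tokens of both crystals carry the same scalars and only zero vectors. Indeed, under this hypothesis equivariance forces each scalar message to depend only on $|x_j-x_i|$. Each vector message is $x_j-x_i$ times a function of that distance, and these cancel in pairs.

The nonzero points within distance less than $2$ of the origin are $\pm a,\pm b,\pm(a-b)$ in $A$, and $\pm a,\pm b,\pm c$ in $B$. Hence $f(A)=0$ and $f(B)=8\det(a,b,c)^2=32$. The network has a finite receptive field, so its outputs at the origin still agree on sufficiently large finite balls cut from $A$ and $B$. On one of these two scenes its error is at least $16$.\hfill$\square$

\end{document}
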